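\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\En}{\mathcal E}
\newcommand{\Rk}{\mathcal R}
\newcommand{\tR}{\widetilde{\mathcal R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qp}{Q^{\mathrm{pure}}}
\newcommand{\Qm}{Q^{\mathrm{mix}}}

\begin{document}
\title{Exact Constrained Learning over Dense Kernel Classes\\ in Polynomial Time}
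\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study learning under expectation constraints with nonconvex Lipschitz losses
over a dense reproducing kernel Hilbert space (RKHS). Rahimi, Pougkakiotis and
Kalogerias proved that a dual learner is universally Probably Approximately Correct
with Constraints (PACC) up to a residual, under a recovery condition, and given
exact global minimizers of nonconvex Lagrangians. We give a learner that needs no
optimization oracle and no recovery condition, and has no residual. For a class of
kernels that includes the Gaussian, Laplace and Mat\'ern kernels, in any fixed
dimension $d$, it runs in polynomial time and returns a deterministic element of the
RKHS at an explicit sample threshold. For a fixed number of constraints it needs
neither nonatomicity nor Slater's condition. For nonatomic marginals its running time
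is also polynomial in the number of constraints. Under the source condition of the
earlier work, with exponent $\beta<1$, the threshold is
$O(\eps^{-2-\rho(1-\beta)/\beta})$, where $\rho=d/(2s)$ for smoothness $s$ on a
bounded domain and $\rho=1$ on $\R^d$. This is optimal among all learners for
Mat\'ern kernels on the cube, and for Gaussian and Mat\'ern kernels on $\R^d$. The
method replaces the kernel ball by a tree-structured class over which nonconvex risks
can be minimized globally. For arbitrary dense kernels we still remove the oracle, the
recovery condition and the residual, but without a rate; there, efficient learning
would break learning parity with noise.
\end{abstract}

\section{Introduction}

Fairness, coverage and safety requirements on a predictor are commonly written as
bounds on expected losses. These losses are often nonconvex, and each may be evaluated
under its own distribution. A learner must then find one predictor that is nearly
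optimal and nearly feasible. Chamon and Ribeiro \cite{CR} formalized this goal as PACC
learning. They proposed to reach it through \textbf{Lagrangian duality}, because the
constrained empirical problem offers no evident way of computing a solution.

Rahimi, Pougkakiotis and Kalogerias \cite{RPK} developed this approach over a dense
RKHS. Their learner, Dual Empirical Risk Minimization (DERM), solves the empirical
dual over kernel balls of growing radius. Their main theorem shows that it learns the
optimal value. For the returned predictor the theorem has three limitations. It
assumes a recovery condition on the empirical minimizers, and its sample threshold is
not explicit. It leaves a residual $\eps^\star_\infty$, which equals $1/4$ and is
attained in an example \cite[Appendix~D]{RPK}. Finally, DERM must minimize a
\textbf{nonconvex} function globally over a ball whose dimension grows with the
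sample. The authors leave open the construction of an implementable scheme
\cite[Section~5]{RPK}.

We remove all three limitations for the standard kernels on $\R^d$. The third is our
main concern: in fixed dimension, the optimal sample size can be reached in
polynomial time, however nonconvex the losses are.

\medskip\noindent\textbf{Our approach: a tree relaxation of the kernel ball.}
We describe a function by a polynomial on each dyadic cube, and penalize only the
difference between the polynomials of a cube and of its parent. Neighbouring cubes are
not coupled. For $s>d/2$ the resulting ball contains a Sobolev ball of order $s$ and
obeys the same entropy bound. Its interaction graph is a tree, so dynamic programming
minimizes any empirical risk over it.

\medskip\noindent\textbf{From tree functions to kernel predictors.}
For few constraints, the dynamic program tracks all constraint values at once. For
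many, it serves as the inner solver of a dual method, whose iterates we splice into
one function. The result is discontinuous. We return it to the RKHS by convolution
with a shifted Fej\'er kernel whose bandwidth is read from held-out data.

\medskip\noindent Our contributions are the following.
\begin{enumerate}[itemsep=2pt]
\item \textbf{Exact PACC learning in polynomial time.}
Theorem~\ref{thm:main}(i)--(iv) gives a proper learner with explicit thresholds and no
residual. Under Slater's condition and nonatomicity it also learns the optimal value
and can be made exactly feasible.
\item \textbf{No statistical price for efficiency.} Under the source condition,
\cite[Corollary~1]{RPK} learns the optimal value from
$\widetilde O(\eps^{-\max\{4,\,2(1-\beta)/\beta\}})$ samples.
Corollary~\ref{cor:rate} learns the value and a predictor with exponent
$2+\rho(1-\beta)/\beta$. Proposition~\ref{prop:lower} gives matching lower bounds.
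\item \textbf{All dense kernels.} Theorem~\ref{thm:main}(v) gives exact universal PACC
learning, without an oracle, under only the four structural assumptions of \cite{RPK}.
\item \textbf{Limits of efficiency.} Under standard complexity assumptions, some
restriction on the kernel is needed for efficient learning, and nonatomicity cannot be
dropped when the number of constraints grows (Proposition~\ref{prop:hard}).
\end{enumerate}

\subsection{Related work and scope}

\paragraph{Constrained learning.}
If computation is ignored, exact guarantees follow from constrained empirical risk
minimization over growing classes \cite{SN,CR}. The dual analyses of
\cite{CR,CPCR,RPK,BHCR} assume access to Lagrangian minimizers and carry residuals.
Scott and Nowak \cite{SN} use dyadic decision trees for the special case of
Neyman--Pearson classification.

\paragraph{Algorithms on dyadic trees.}
The closest algorithmic result is that of Cesa-Bianchi, Gaillard, Gentile and
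Gerchinovitz \cite{CGGG}. For unconstrained online learning with nonconvex Lipschitz
losses, they compete with Lipschitz functions on $[0,1]^d$ in polynomial time, with
average regret $\widetilde O(n^{-1/d})$ for $d\ge2$. We need the rate $n^{-1/2}$ in
every dimension, with sharp dependence on a Sobolev radius, and this requires
higher-order polynomials under a global energy budget. Dynamic programming over dyadic
partitions appears in \cite{Don,CG}. Guha and Harb \cite{GH} use the rounded
contribution of the ancestors as the state of a dynamic program for Haar synopses, and
our recursion is a higher-order form of that idea. The multiscale decomposition is
that of Alpert \cite{Alp}, and the entropy estimate is of Birman--Solomyak type
\cite{BS}.

\paragraph{Mixtures and their derandomization.}
Our outer dual loop is the game-playing reduction of \cite{ABDLW,CJS}. Purification of
mixtures goes back to \cite{DWW}, and learning versions appear in \cite{CGN,LMZ}.
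Drawing one random label for each cell of a sample-induced partition follows Noarov
and Roth \cite{NR}. We claim no novelty for these two steps.

\paragraph{Outline.}
Section~\ref{sec:setting} fixes the problem. Section~\ref{sec:main} defines the learner
and states the results, and Section~\ref{sec:proofs} proves them. The appendices give
the statistical and computational lower bounds.

\section{Problem Setting and the Computational Obstruction}\label{sec:setting}

Let $\X\subseteq\R^d$ be a Borel set, let $\D_0,\dots,\D_m$ with $m\ge1$ be
distributions on $\X\times\mathcal Y$, and let $\ell_i:\R\times\mathcal Y\to\R$ be
measurable losses. We also write $\D_i$ for the marginal on $\X$. With
$\Rk_i(\phi)=\E_{\D_i}\ell_i(\phi(X),Y)$, the problem over an RKHS $\HK$ is
\begin{equation}\tag{CSL}\label{eq:csl}
P^\star=\inf\{\Rk_0(\phi):\ \phi\in\HK,\ \Rk_i(\phi)\le0\text{ for }1\le i\le m\}.
\end{equation}
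Its Lagrangian, dual function and dual value are
\[
\mathcal L(\phi,\mu)=\Rk_0(\phi)+\sum_{i=1}^m\mu_i\Rk_i(\phi),\qquad
d_K(\mu)=\inf_{\phi\in\HK}\mathcal L(\phi,\mu),\qquad D^\star=\sup_{\mu\ge0}d_K(\mu).
\]
A \emph{mixture} $\pi$ is a finitely supported distribution over predictors, and
$\Rk_i(\pi)$ is its average risk.

\subsection{Universal learnability}

The learner receives $n$ independent samples from each $\D_i$. It may use random
choices during training, but returns a deterministic function.

\begin{definition}[After \cite{CR,RPK}]\label{def:pacc}
A predictor $\phi$ is an \emph{$\eps$-solution} if $\Rk_0(\phi)\le P^\star+\eps$ and
$\Rk_i(\phi)\le\eps$ for $1\le i\le m$. A learner is \emph{universally PACC} if, for
all admissible distributions and all $\eps,\delta>0$, its output is an $\eps$-solution
in $\HK$ with probability at least $1-\delta$ for all sufficiently large $n$.
\end{definition}

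\subsection{Running time}

We count arithmetic operations, comparisons, roundings, draws of random indices, and
evaluations of elementary functions, losses and kernels. The dimension and the
smoothness are fixed. Our dynamic programs store only rational numbers of logarithmic
bit length.

Polynomial time in $n$ means little by itself, since exhaustive search can be run on a
tiny part of the sample. It becomes a real requirement when paired with a sharp
threshold. The representer theorem does not meet that requirement: it leaves a
nonconvex problem in $(m+1)n$ variables, all coupled by the Gram matrix.

\section{Efficient Learnability of Dense RKHSs under Constraints}\label{sec:main}

\subsection{Standing assumptions}

Only the first assumption is in force throughout.

\begin{assumption}[Regularity and feasibility]\label{a:loss}
Each $\ell_i$ is $L$-Lipschitz in its first argument and bounded in absolute value by
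$M$. The kernel is measurable and bounded, and \eqref{eq:csl} is feasible. After
dividing the losses by a constant, we take $L,M\le1/2$.
\end{assumption}

Let $H^s$ be the Sobolev space on $\R^d$ with
$\|f\|_{H^s}^2=\int(1+|\omega|^2)^s|\hat f(\omega)|^2\,d\omega$. For $s>d/2$ we use
continuous representatives.

\begin{assumption}[Regular kernel of order $s>d/2$]\label{a:kernel}
(a) Every $\phi\in\HK$ is the restriction of some $f\in H^s$ with
$\|f\|_{H^s}\le C_K\|\phi\|_{\HK}$. (b) $\HK$ contains the restriction of every real
continuous $f\in L_2(\R^d)$ whose Fourier transform has compact support.
\end{assumption}

A translation-invariant kernel with positive continuous spectral density $\hat k$ has
squared norm proportional to $\int|\hat f|^2/\hat k$ \cite[Theorem~10.12]{Wen}. It is
therefore regular on every $\X$ if $\hat k(\omega)\le C(1+|\omega|^2)^{-s}$. This covers
the Gaussian kernel for every $s>d/2$, and the Mat\'ern kernels of parameter $\nu$,
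including the Laplace kernel, for $s=\nu+d/2$. On bounded $\X$ one may add a positive
constant to the kernel.

\begin{assumption}[Nonatomicity]\label{a:atom}
The marginals of $\D_0,\dots,\D_m$ on $\X$ have no atoms.
\end{assumption}

\begin{assumption}[Slater's condition]\label{a:slater}
Some $\phi^{\mathrm{sl}}\in\HK$ has $\Rk_i(\phi^{\mathrm{sl}})\le-\xi<0$ for
$1\le i\le m$.
\end{assumption}

Set
\[
\rho=\frac d{2s}\ \text{ if $\X$ is bounded},\qquad \rho=1\ \text{ otherwise}.
\]
In the bounded case we rescale so that $\X\subseteq[0,1)^d$, which only changes $C_K$.
Unless stated otherwise, constants $c,C,C_0,\dots$ depend only on $d$, $s$ and $C_K$.

\subsection{Comparator radii}

\begin{definition}
For $\eta>0$, let $\Qp(\eta)$ be the infimum of $\|\phi\|_{\HK}$ over $\eta$-solutions
$\phi\in\HK$. Let $\Qm(\eta)$ be the infimum of those $Q$ for which some mixture $\pi$
on $\{\|\phi\|_{\HK}\le Q\}$ has $\Rk_0(\pi)\le P^\star+\eta$ and $\Rk_i(\pi)\le\eta$
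for $i\ge1$.
\end{definition}

Feasibility gives $\Qm(\eta)\le\Qp(\eta)<\infty$, whether or not $P^\star$ is attained.
Under Assumption~\ref{a:slater}, put $\Lambda=\{\mu\ge0:\|\mu\|_1\le4M/\xi\}$. The
thresholds of \cite{RPK} are stated in terms of the Tikhonov radius
\[
Q_\eta=\sup_{\mu\in\Lambda}\ \inf\{\|\phi\|_{\HK}:\mathcal L(\phi,\mu)\le d_K(\mu)+\eta\}.
\]

\subsection{The tree ball}

Let $r=\lfloor s\rfloor+1$ and $\sigma=s-d/2>0$. Let $\Pi$ be the space of polynomials
of total degree less than $r$, and $D_r$ its dimension. For $j\ge0$, let $\T_j$ be the
set of cubes $I=a_I+2^{-j}[0,1)^d$ with $a_I\in2^{-j}\Z^d$. The \emph{local monomials}
of $I$ are $(2^j(x-a_I))^\alpha$ with $|\alpha|<r$, and $[p]_I\in\R^{D_r}$ is the
coefficient vector of $p\in\Pi$ in this basis. For coefficients $c_I\in\R^{D_r}$ and
weights $W_j=\lceil4^{\sigma j}\rceil$, define a function and its \emph{energy} by
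\[
g_c(x)=\sum_{j\ge0}\sum_{I\in\T_j}\mathbf 1_I(x)\sum_{|\alpha|<r}c_{I,\alpha}(2^j(x-a_I))^\alpha,
\qquad \En(c)=\sum_{j\ge0}W_j\sum_{I\in\T_j}|c_I|^2 .
\]
Each point lies in one cube per level, and local monomials are bounded by $1$ on their
cube. With $\kappa_0^2=D_r\sum_{j\ge0}4^{-\sigma j}$, Cauchy--Schwarz gives
\begin{equation}\label{eq:sup}
\|g_c\|_\infty\le\kappa_0\En(c)^{1/2},\qquad
\|g_c-g_{c^{\le J}}\|_\infty\le\kappa_02^{-\sigma J}\En(c)^{1/2},
\end{equation}
where $c^{\le J}$ keeps the levels $j\le J$. These are suprema over all points.

Given $R\ge1$ and $\tau\in(0,1)$, let $J$ be the least integer with
$\kappa_02^{-\sigma J}R\le\tau/2$, and let $\Gamma_j=\frac{\tau}{4D_r}2^{-rj}\Z^{D_r}$.
The \emph{tree ball} is the countable class
\[
\F=\F(R,\tau)=\{g_c:\ c=c^{\le J},\ \ c_I\in\Gamma_j\text{ for }I\in\T_j,\ \ \En(c)\le R^2\}.
\]

\subsection{The learner}\label{sec:learner}

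The input is an accuracy $\eps\in(0,1/2]$ and $n\ge2$ samples from each distribution.
We use $n_1=\lfloor n/2\rfloor$ of each for training and hold out the rest. Put
\[
\tau=\frac1{\lceil13/\eps\rceil}\in\Bigl[\frac\eps{14},\frac\eps{13}\Bigr],\qquad
R=\max\Bigl\{1,\Bigl(\frac{\tau\sqrt{n_1}}{2C_1}\Bigr)^{1/\rho}\Bigr\},\qquad N=(m+1)n_1,
\]
with $C_1$ from Lemma~\ref{lem:uc}. Let $\tR_i$ be the training risk for the rounded
loss $\tilde\ell_i=\tau\lfloor\ell_i/\tau\rfloor$.

Call a dyadic cube of level at most $J$ \emph{occupied} if it contains a training
point. For $k\le d$, let $Z_k$ consist of the $k$th coordinates of the training points
and of the corners of the occupied cubes. It cuts $\R$ into intervals of the forms
$(-\infty,z)$, $[z,z')$ and $[z,\infty)$. Products of these intervals are called
\emph{cells}. The learner first computes a function $\widehat g$ in one of two modes,
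and then smooths it.

\paragraph{Primal mode.}
Let $\widehat g$ minimize $\tR_0$ over $\F$ subject to $\tR_i\le4\tau$ for $i\ge1$.

\paragraph{Dual mode.}
For each $b\in\tau\Z\cap[-1,1]$, put $h_0=\tR_0-b$ and $h_i=\tR_i-4\tau$ for $i\ge1$.
For $t=1,\dots,T=\lceil8\tau^{-2}\log(m+1)\rceil$, form the probability vector
\[
\lambda_{t,i}\propto\exp\Bigl(\frac\tau4\sum_{t'<t}h_i(g_{t'})\Bigr),\qquad 0\le i\le m,
\]
and let $g_t$ minimize $\sum_i\lambda_{t,i}h_i$ over $\F$ to within $\tau$. Accept $b$
if the uniform mixture $\widehat\pi$ of $g_1,\dots,g_T$ has
$\max_ih_i(\widehat\pi)\le2\tau$. Keep the run with the least accepted $b$, and set
$\widehat P=\tR_0(\widehat\pi)$. Independently for each cell, draw $t$ uniformly and
let $\widehat g=g_t$ on that cell.

\paragraph{Smoothing.}
If the chosen mode finds no candidate, return $0$. Otherwise let
$G=r2^J\kappa_0R$ and
\[
\Delta(x)=\min\{z-x_k:\ k\le d,\ z\in Z_k,\ z>x_k\}\in(0,\infty].
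\]
Let $w$ be the smaller of $\tau/(4G)$ and one third of the least value of $\Delta$ on
the held-out points. With $\Omega=8dG/(w\tau)$, return the function
\begin{equation}\label{eq:smooth}
\widehat\phi(x)=\int_{\R^d}\widehat g\bigl(x+w\mathbf 1+v/\Omega\bigr)
\prod_{k=1}^d\frac{1-\cos v_k}{\pi v_k^2}\,dv .
\end{equation}
It is stored as $w$, $\Omega$ and the polynomial pieces of $\widehat g$. Integrating
cell by cell expresses $\widehat\phi(x)$ through polynomially many one-dimensional
integrals $\int v^{l-2}(1-\cos v)\,dv$ with $0\le l<r$. These have closed forms in
elementary functions and the sine and cosine integrals.

\subsection{Main theorem}

For a sufficiently large constant $C$, write
\begin{equation}\label{eq:threshold}
n(\eps,\delta,Q)=\frac C{\eps^2}\Bigl(Q^{2\rho}+\log^2\frac{m+2}{\eps\delta}\Bigr).
\end{equation}

\begin{theorem}[Exact PACC learning in polynomial time]\label{thm:main}
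Let Assumption~\ref{a:loss} hold, and let $\eps\in(0,1/2]$ and $\delta\in(0,1)$. In
parts \textup{(i)--(iv)}, let Assumption~\ref{a:kernel} hold.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item \textbf{Arbitrary distributions.} The primal mode runs in time
$((m+1)n/\eps)^{Cm}$ and returns $\widehat\phi\in\HK$. If
$n\ge n(\eps,\delta,\Qp(\eps/14))$, then $\widehat\phi$ is an $\eps$-solution with
probability at least $1-\delta$.

\item \textbf{Many constraints.} The dual mode runs in time $((m+1)n/\eps)^{C}$ and
returns $\widehat\phi\in\HK$. If Assumption~\ref{a:atom} holds and
$n\ge n(\eps,\delta,\Qm(\eps/14))$, then $\widehat\phi$ is an $\eps$-solution with
probability at least $1-\delta$.

\item \textbf{Optimal value and exact feasibility.} Under Assumptions~\ref{a:atom}
and~\ref{a:slater}, $\Qm(\eta)\le Q_{\eta/2}$ for every $\eta>0$, and on the event of
\textup{(ii)} also $|\widehat P-P^\star|\le(1+1/\xi)\eps$. Suppose further that
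$\eps\le\xi$ and
$n\ge n(\eps,\delta,\max\{\Qm(\eps/14),\|\phi^{\mathrm{sl}}\|_{\HK}\})$. Then the dual
mode, run with constraint losses $\ell_i+\eps$, gives with probability at least
$1-\delta$
\[
\Rk_0(\widehat\phi)\le P^\star+(1+1/\xi)\eps,\qquad \Rk_i(\widehat\phi)\le0\quad(i\ge1).
\]

\item \textbf{Universal learnability.} Run the primal mode, or under
Assumption~\ref{a:atom} the dual mode, with accuracy $\frac12n^{-1/4}$. Then almost
surely
\begin{equation}\label{eq:as}
\limsup_n\Rk_0(\widehat\phi_n)\le P^\star,\qquad
\limsup_n\Rk_i(\widehat\phi_n)\le0\quad(i\ge1).
\end{equation}
In particular the learner is universally PACC.

\item \textbf{Arbitrary dense kernels.} Let Assumptions~\ref{a:atom}
and~\ref{a:slater} hold, and let $\HK$ be dense in $L_p(\sum_i\D_i)$ for some
$p\in[1,\infty)$. There is a learner with running time polynomial in $n$ and $m$ whose
outputs lie in $\HK$ and satisfy \eqref{eq:as} almost surely.
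\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:final}.

\begin{remark}[Comparison with the earlier theorem]
The hypotheses of (v) are Assumptions~1--4 of \cite{RPK}. Its conclusion implies the
guarantee of \cite[Theorem~1(vi)]{RPK}, which also requires the recovery condition and
$\eps^\star_\infty=0$. Parts (i)--(iii) carry the quantitative content, and the learner
knows none of the radii that appear in them. A change of learner is necessary, since
DERM can violate the constraint by $1/4$ in \cite[Appendix~D]{RPK}. In that example the
kernel is regular and an equal mixture of the constants $\pm1/2$ is feasible and
optimal. Hence (ii) applies with $O(\eps^{-2}\log^2(1/(\eps\delta)))$ samples.
\end{remark}

\subsection{Explicit rates under a source condition}

\begin{assumption}[Source condition, as in \cite{RPK}]\label{a:source}
There are $A\ge1$ and $\beta\in(0,1]$ such that, for all $\mu\in\Lambda$ and
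$\lambda\in(0,1]$,
\[
\inf_{\phi\in\HK}\bigl\{\mathcal L(\phi,\mu)-d_K(\mu)+\lambda\|\phi\|_{\HK}^2\bigr\}\le A\lambda^\beta .
\]
\end{assumption}

\begin{corollary}\label{cor:rate}
Under Assumptions~\ref{a:loss}--\ref{a:source}, the dual mode returns, with probability
at least $1-\delta$, an $\eps$-solution in $\HK$ and an estimate of $P^\star$ within
$(1+1/\xi)\eps$, once
\[
n\ \ge\ C_\beta A^{\rho/\beta}\eps^{-2-\rho(1-\beta)/\beta}
+C\eps^{-2}\log^2\frac{m+2}{\eps\delta}.
\]
Here $C_\beta$ depends also on $\beta$. The learner does not use $A$, $\beta$ or $\xi$.
\end{corollary}

\begin{proof}
For $\eta\le1$ take $\lambda=(\eta/(2A))^{1/\beta}$. For each $\mu\in\Lambda$, some
$\phi$ makes the expression in braces at most $\eta$. Hence
$Q_\eta^2\le\eta/\lambda=(2A)^{1/\beta}\eta^{-(1-\beta)/\beta}$. Take $\eta=\eps/28$
and apply Theorem~\ref{thm:main}(ii) and (iii).
\end{proof}

With $t=(1-\beta)/\beta$ we have $2+\rho t\le\max\{4,2t\}$, and the inequality is
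strict unless $\rho=1$ and $\beta=1/3$. For the Gaussian kernel on a bounded domain,
$s$ may be taken as large as we like. Thus for every $\beta$ and every $\gamma>0$ there
is a polynomial-time learner with threshold $O(\eps^{-2-\gamma})$.

\section{Proofs}\label{sec:proofs}

We first show that the tree ball approximates Sobolev balls, generalizes, and can be
searched. We then analyze splicing and smoothing. Lemmas~\ref{lem:approx}--\ref{lem:smooth}
and Proposition~\ref{prop:oracle} do not involve the kernel. They assume only that the
losses are $1$-Lipschitz and bounded by $1$.

\subsection{Problem representation}

\begin{lemma}[Approximation]\label{lem:approx}
There is $C_0\ge1$ such that every $f$ with $C_0\|f\|_{H^s}\le R$ satisfies
$\|f-g\|_\infty\le\tau$ for some $g\in\F(R,\tau)$.
\end{lemma}

\begin{proof}
Let $P_j$ be the $L_2(\R^d)$-projection onto the functions that lie in $\Pi$ on each
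cube of $\T_j$. Put $P_{-1}=0$ and $e_j=\|f-P_jf\|_2$. For $j\ge0$, split $f$ at
frequency $2^j$. Apply the Bramble--Hilbert inequality
$\|u-P_ju\|_2\le C2^{-jr}|u|_{H^r}$ to the low part, and $\|u-P_ju\|_2\le\|u\|_2$ to
the high part. This gives
\[
e_j^2\le C\int\min\{1,(2^{-j}|\omega|)^{2r}\}\,|\hat f(\omega)|^2\,d\omega .
\]
Since $0<s<r$, we have $\sum_{j\ge0}4^{sj}\min\{1,(2^{-j}t)^{2r}\}\le Ct^{2s}$ for
$t\ge0$. Therefore $\sum_{j\ge0}4^{sj}e_{j-1}^2\le C\|f\|_{H^s}^2$.

For $I\in\T_j$, let $c_I$ be the local coefficients of $P_jf-P_{j-1}f$ on $I$. The
ranges of the $P_j$ are nested, so $\|P_jf-P_{j-1}f\|_2\le e_{j-1}$. Equivalence of
norms on $\Pi$ and scaling give $\sum_{I\in\T_j}|c_I|^2\le C2^{jd}e_{j-1}^2$. As
$W_j2^{jd}\le2\cdot4^{sj}$, we obtain $\En(c)\le C_0^2\|f\|^2_{H^s}\le R^2$.

The local projections reproduce constants and are bounded in the supremum norm,
uniformly in $I$. Since $f$ is continuous, $P_jf(x)\to f(x)$ at every $x$, so $f=g_c$.
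Truncation at level $J$ costs at most $\tau/2$ by \eqref{eq:sup}. Now round each
remaining coefficient toward zero, into $\Gamma_j$. This does not increase the energy,
and it costs at most $\sum_j(\tau/4)2^{-rj}\le\tau/2$.
\end{proof}

\begin{lemma}[Uniform convergence]\label{lem:uc}
Let $\widehat\Rk_i$ be the empirical risk on $n_1$ samples. There is $C_1\ge1$ such
that, for all $R\ge1$ and $\tau\in(0,1)$,
\[
\E\sup_{g\in\F(R,\tau)}|\widehat\Rk_i(g)-\Rk_i(g)|\le C_1R^\rho/\sqrt{n_1}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sup}, $c\mapsto g_c(x)$ is a linear functional of norm at most $\kappa_0$
for the Hilbert norm $\En^{1/2}$. So $\F$ has Rademacher complexity at most
$\kappa_0R/\sqrt{n_1}$. Symmetrization and contraction give the claim for $\rho=1$.

Now let $\X\subseteq[0,1)^d$. We show that the supremum-norm covering numbers of $\F$
on this cube satisfy
\begin{equation}\label{eq:entropy}
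\log\mathcal N(t)\le C(R/t)^{d/s},\qquad 0<t\le1 .
\end{equation}
Define $u\ge0$ by $2^{us}=R/t$. Let $t_j=c\,t\,2^{-\sigma|j-u|/2}$, with $c$ so small
that $D_r\sum_jt_j\le t$. Round the level-$j$ coefficients toward zero to multiples of
$t_j$. The function moves by at most $t$. Level $j$ is then described by an integer
vector $k$ of length $N_j=D_r2^{jd}$ with
\[
\|k\|_1\le\|k\|_2^2\le B_j:=R^24^{-\sigma j}t_j^{-2}
=c^{-2}2^{ud}\,2^{-2\sigma(j-u)+\sigma|j-u|}.
\]
For every $\theta>0$, the number of such vectors is at most
$e^{\theta B_j}(\sum_{l\in\Z}e^{-\theta|l|})^{N_j}$. For each $\nu\in(0,1)$ we have
$\log\sum_le^{-\theta|l|}=\log(1+2/(e^\theta-1))\le C_\nu\theta^{-(1-\nu)/\nu}$ on
$(0,\infty)$. Choosing $\theta=(N_j/B_j)^\nu$ bounds the logarithm of the count by
$(1+C_\nu)N_j^\nu B_j^{1-\nu}$. Up to a constant, this equals
\[
2^{ud}\,2^{-(j-u)((1-\nu)\sigma-\nu d)}\quad(j\ge u),\qquad
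2^{ud}\,2^{-(u-j)(\nu d-3(1-\nu)\sigma)}\quad(j<u).
\]
Fix $\nu$ near $0$ in the first range and near $1$ in the second. Both series then
decay geometrically, and their sum is at most $C2^{ud}$. This proves
\eqref{eq:entropy}.

The loss class is bounded by $1$ and inherits \eqref{eq:entropy}. Symmetrization and
Dudley's entropy bound \cite[Chapter~2]{VW} bound the expected supremum by
$Cn_1^{-1/2}\int_0^1(R/t)^{\rho}\,dt$. The integral is $R^\rho/(1-\rho)$, as $\rho<1$.
\end{proof}

\subsection{Optimality-related lemmata}

\begin{lemma}[Global search]\label{lem:dp}
Let $x_1,\dots,x_N$ be the training points, and let $a_l:\R\to\{-H,\dots,H\}^q$ be
arbitrary cost functions. One can list all values of $\sum_la_l(g(x_l))$ over
$g\in\F(R,\tau)$, with a witness for each, using
\[
C\,qN(R/\tau)^{C}(2NH+1)^{2q}
\]
operations and cost evaluations, after sorting the points into cubes. The witnesses have
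nonzero coefficients only on occupied cubes.
\end{lemma}

\begin{proof}
Deleting the coefficients of unoccupied cubes changes no cost and does not raise the
energy. So we work on the at most $N(J+1)$ occupied cubes.

For such a cube $I\in\T_j$, let $p_I\in\Pi$ be the sum of the polynomials contributed by
$I$ and its ancestors. The local variable of the parent is $(t+e)/2$, where $t$ is that
of $I$ and $e\in\{0,1\}^d$. Hence a polynomial with parent coefficients in
$\Gamma_{j-1}$ has coefficients on $I$ in $\Gamma_j$. By induction $[p_I]_I\in\Gamma_j$.
Also $\sup_I|p_I|\le\kappa_0R$ by \eqref{eq:sup}, so $p_I$ lies in
\[
S_I=\{p\in\Pi:\ [p]_I\in\Gamma_j,\ |[p]_I|\le C_2R\}
\]
for a suitable $C_2$. Since $2^J\le C(R/\tau)^{1/\sigma}$,
\[
|S_I|\le S:=(CR\,2^{rJ}/\tau)^{D_r}\le(CR/\tau)^{D_r(1+r/\sigma)}.
\]
Conversely, any choice of $p_I\in S_I$ gives lattice coefficients
$c_I=[p_I-p_{\mathrm{parent}(I)}]_I$. Here the occupied unit cubes are children of a
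virtual root of level $-1$, whose only state is the zero polynomial.

Let $U_I(p,v)$ be the least energy of the cubes strictly below $I$, over choices of
states with $p_I=p$ for which the points in $I$ have total cost $v$. At level $J$ it is
$0$ if $v=\sum_{x_l\in I}a_l(p(x_l))$, and $+\infty$ otherwise. Let $I$ have level $j<J$
and occupied children $I_1,\dots,I_k$. Given $p_I$, the subtrees are independent, so
\[
U_I(p,v)=\min_{v_1+\dots+v_k=v}\ \sum_{h=1}^k\ \min_{p'\in S_{I_h}}
\Bigl\{W_{j+1}\bigl|[p'-p]_{I_h}\bigr|^2+U_{I_h}(p',v_h)\Bigr\}.
\]
There are at most $V=(2NH+1)^q$ cost vectors. Combining the children one at a time
takes $O(S^2V+qSV^2)$ operations per child. A vector $v$ is attained in $\F$ exactly
when $U_{\mathrm{root}}(0,v)\le R^2$, and backtracking gives a witness.
\end{proof}

\begin{lemma}[The two modes]\label{lem:modes}
The modes can be implemented in the times stated in Theorem~\ref{thm:main}. Suppose that
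$|\tR_i-\Rk_i|\le2\tau$ on $\F$ for all $i$, and that a mixture $\pi'$ on $\F$ has
$\Rk_i(\pi')\le2\tau$ for $i\ge1$. Then the dual mode accepts some level, and
\begin{equation}\label{eq:modes}
\Rk_0(\widehat\pi)\le\Rk_0(\pi')+7\tau,\qquad\Rk_i(\widehat\pi)\le8\tau\quad(i\ge1).
\end{equation}
If $\pi'$ is a single function, the primal mode finds $\widehat g$ with the same bounds.
\end{lemma}

\begin{proof}
For the primal mode, give a sample $(x,y)$ from $\D_i$ the cost
$\lfloor\ell_i(u,y)/\tau\rfloor$ in coordinate $i$ and zero in the other coordinates.
Lemma~\ref{lem:dp}, with $q=m+1$ and $H=1/\tau$, lists all vectors $(\tR_i(g))_i$.
For a dual step, use the scalar cost
$\lfloor(m+1)\lambda_{t,i}\tilde\ell_i(u,y)/\tau\rfloor$, so that $H=(m+1)/\tau$. The
total cost times $\tau/N$ lies below $\sum_i\lambda_{t,i}\tR_i(g)$ by less than $\tau$.
Its minimizer is therefore a valid $g_t$. We have $R\le n^{1/(2\rho)}$, there are
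$O(\tau^{-3}\log(m+1))$ dual steps, and there are at most $(N(2J+3)+1)^d$ cells. The time
bounds follow.

By hypothesis $\tR_i(\pi')\le4\tau$ for $i\ge1$. If $\pi'$ is a single function, it is
admissible in the primal mode. Then $\Rk_0(\widehat g)\le\Rk_0(\pi')+4\tau$ and
$\Rk_i(\widehat g)\le6\tau$.

In the dual mode, consider $b_0=\tau\lceil\tR_0(\pi')/\tau\rceil\le\Rk_0(\pi')+3\tau$.
At this level all $h_i(\pi')\le0$, so $\sum_i\lambda_{t,i}h_i(g_t)\le\tau$ for every $t$.
Exponential weights with step $\gamma$ and gains in $[-2,2]$ have average regret at most
$\log(m+1)/(\gamma T)+2\gamma$ \cite[Theorem~2.2]{CL}. For $\gamma=\tau/4$ this is at
most $\tau$. Thus $\max_ih_i(\widehat\pi)\le2\tau$, and $b_0$ is accepted. The retained
run has $b\le b_0$, so $\tR_0(\widehat\pi)\le b_0+2\tau$ and
$\tR_i(\widehat\pi)\le6\tau$. Adding the deviation $2\tau$ gives \eqref{eq:modes}.
\end{proof}

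\subsection{Feasibility-related lemmata}

\begin{lemma}[Splicing]\label{lem:splice}
Let Assumption~\ref{a:atom} hold and $n\ge n(\eps,\delta,0)$. With probability at least
$1-\delta/2$, if the dual mode accepts a level, then
$\Rk_i(\widehat g)\le\Rk_i(\widehat\pi)+\tau$ for $0\le i\le m$.
\end{lemma}

\begin{proof}
Put $\delta'=\delta/(4(m+1))$ and $\theta=\tau^2/(2\log(1/\delta'))$. The sets
$B\setminus\{z\}$, with $B$ an axis-parallel box and $z$ a point, have VC dimension
bounded in terms of $d$. Our sample size satisfies
$n_1\ge C\theta^{-1}(\log(1/\theta)+\log(1/\delta'))$. By the $\eps$-net theorem
\cite{BEHW}, with probability at least $1-\delta'$ each such set of $\D_i$-mass above
$\theta$ contains a training point. A cell can contain a training point only at its
lower corner, and that point has mass zero. So with probability at least $1-\delta/4$,
every cell $B$ has $\D_i(B)\le\theta$ for all $i$.

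Condition on such data. Then $\Rk_i(\widehat g)$ is a sum over cells of independent
variables with values in $[-\D_i(B),\D_i(B)]$, and its mean is $\Rk_i(\widehat\pi)$.
As $\sum_B\D_i(B)^2\le\theta$, Hoeffding's inequality bounds the probability of exceeding
the mean by more than $\tau$ by $e^{-\tau^2/(2\theta)}=\delta'$. Sum over $i$.
\end{proof}

\begin{lemma}[Smoothing]\label{lem:smooth}
The function $\widehat\phi$ is continuous, lies in $L_2(\R^d)$ and has compactly
supported Fourier transform. For arbitrary marginals, with probability at least
$1-(m+1)e^{-\tau n_1}$,
\[
|\Rk_i(\widehat\phi)-\Rk_i(\widehat g)|\le3\tau\qquad(0\le i\le m).
\]
\end{lemma}

\begin{proof}
The function $\widehat g$ is bounded and has bounded support. The Fej\'er density
$(1-\cos v)/(\pi v^2)$ has Fourier transform supported in $[-1,1]$. This proves the
first statement.

Each occupied cube is a union of cells, so $\widehat g$ is a polynomial on each cell. A
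local monomial of level $j$ is $r2^j$-Lipschitz on its cube for the maximum norm. The
argument for \eqref{eq:sup} thus shows that $|\widehat g|\le G$ and that $\widehat g$ is
$G$-Lipschitz on each cell. If $\Delta(x)>2w$, then $x+[0,2w]^d$ lies in the cell of
$x$. The Fej\'er density gives mass at most $2/a$ to $\{|v|>a\}$. Splitting
\eqref{eq:smooth} according to whether $\|v\|_\infty\le w\Omega$ gives
\[
|\widehat\phi(x)-\widehat g(x)|\le2wG+2G\cdot\frac{2d}{w\Omega}\le\tau
\qquad\text{whenever }\Delta(x)>2w .
\]

Condition on the training data, which fixes $\Delta$. Choose $q_i\in(0,\infty]$ with
$\D_i(\Delta<q_i)\le\tau\le\D_i(\Delta\le q_i)$. With probability at least
$1-e^{-\tau n_1}$, some held-out point has $\Delta\le q_i$. Then $2w<q_i$, so
$\D_i(\Delta\le2w)\le\tau$. The loss changes by at most $2$ on that set, and by at most
$\tau$ elsewhere.
\end{proof}

The shift $w\mathbf 1$ is what allows mass on cell boundaries. The lemma also needs no
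bound on the kernel norm of $\widehat\phi$, because generalization is proved for $\F$.

\subsection{Proof of the main results}\label{sec:final}

\begin{proposition}[Oracle inequality]\label{prop:oracle}
Let $\pi$ be a mixture on $\{\|f\|_{H^s}\le Q\}$ with $\Rk_i(\pi)\le\tau$ for $i\ge1$,
and let $n\ge n(\eps,\delta,Q)$. Suppose that either $\pi$ is a single function and the
primal mode is used, or Assumption~\ref{a:atom} holds and the dual mode is used. With
probability at least $1-\delta$, both $f=\widehat g$ and $f=\widehat\phi$ satisfy
\[
\Rk_0(f)\le\Rk_0(\pi)+12\tau,\qquad\Rk_i(f)\le12\tau\quad(i\ge1).
\]
\end{proposition}

\begin{proof}
If the constant in \eqref{eq:threshold} is large enough, then $R\ge C_0Q$ and
$C_1R^\rho/\sqrt{n_1}=\tau/2$. By Lemma~\ref{lem:uc} and McDiarmid's inequality, with
probability at least $1-\delta/4$,
\[
\max_i\sup_{\F}|\widehat\Rk_i-\Rk_i|\le\frac\tau2+\sqrt{\frac{2\log(4(m+1)/\delta)}{n_1}}\le\tau .
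\]
On this event $|\tR_i-\Rk_i|\le2\tau$ on $\F$. Lemma~\ref{lem:approx}, applied to each
component of $\pi$, gives a mixture $\pi'$ on $\F$ with
$\Rk_i(\pi')\le\Rk_i(\pi)+\tau$ for all $i$. Lemma~\ref{lem:modes} then gives both bounds
with $8\tau$. Splicing, in the dual mode, adds $\tau$ and fails with probability at most
$\delta/2$. Smoothing adds $3\tau$ and fails with probability at most
$(m+1)e^{-\tau n_1}\le\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parts (i) and (ii).} The running times are in Lemma~\ref{lem:modes}. The output
lies in $\HK$ by Lemma~\ref{lem:smooth} and Assumption~\ref{a:kernel}(b). Let $Q$ be the
radius in the statement. Since $\tau\ge\eps/14$, there is a function, respectively a
mixture, $\pi$ in the kernel ball of radius $Q+1$ with $\Rk_0(\pi)\le P^\star+\tau$ and
$\Rk_i(\pi)\le\tau$. Its components extend to $H^s$ with norm at most $C_K(Q+1)$. Enlarge
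the constant in \eqref{eq:threshold}, apply Proposition~\ref{prop:oracle}, and use
$13\tau\le\eps$.

\emph{Part (iii).} We use strong duality in the following form
\cite[Theorem~2]{RPK}, \cite{KP}: under Assumptions~\ref{a:loss}, \ref{a:atom}
and~\ref{a:slater}, if $\HK$ is dense in $L_1(\sum_i\D_i)$, then
$P^\star=D^\star=d_K(\mu^\star)$ for some $\mu^\star\ge0$. Density holds by
Assumption~\ref{a:kernel}(b), since Fej\'er means approximate compactly supported
continuous functions uniformly. From
$-M\le d_K(0)\le d_K(\mu^\star)\le M-\xi\|\mu^\star\|_1$ we get
$\|\mu^\star\|_1\le2M/\xi$. So every mixture on $\HK$, and by density every mixture of
bounded measurable functions, satisfies
\begin{equation}\label{eq:sens}
\Rk_0(\pi)\ge P^\star-\frac{2M}\xi V(\pi),\qquad V(\pi):=\max\{0,\Rk_1(\pi),\dots,\Rk_m(\pi)\}.
\end{equation}

Let $Q>Q_{\eta/2}$, and let $\mathcal C\subseteq[-M,M]^{m+1}$ be the closed convex hull
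of the risk vectors of the kernel ball of radius $Q$. By the minimax theorem,
\[
\min_{v\in\mathcal C}\max_{\mu\in\Lambda}\Bigl(v_0+\sum_{i\ge1}\mu_iv_i\Bigr)
=\max_{\mu\in\Lambda}\ \inf_{\|\phi\|_{\HK}\le Q}\mathcal L(\phi,\mu)\le P^\star+\frac\eta2 .
\]
Hence some mixture on that ball has $\Rk_0(\pi)+(4M/\xi)V(\pi)\le P^\star+\eta$. With
\eqref{eq:sens} and $\xi\le M$, this gives $V(\pi)\le\eta\xi/(2M)\le\eta$. Thus
$\Qm(\eta)\le Q_{\eta/2}$.

On the event used for (ii), we have $|\widehat P-\Rk_0(\widehat\pi)|\le2\tau$,
$\Rk_0(\widehat\pi)\le P^\star+9\tau$ and $V(\widehat\pi)\le8\tau$. By \eqref{eq:sens},
$-2\tau-8\tau/\xi\le\widehat P-P^\star\le11\tau$, which gives the value bound.

For exact feasibility, take $\pi$ from (ii) and mix in $\phi^{\mathrm{sl}}$ with weight
$\eps/\xi$. The new mixture has $\Rk_i+\eps\le\tau$ for $i\ge1$, and
$\Rk_0\le P^\star+\tau+\eps/\xi$. The shifted losses are bounded by $1$, so
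Proposition~\ref{prop:oracle} applies. It gives
$\Rk_i(\widehat\phi)+\eps\le12\tau\le\eps$ and the stated objective bound.

\emph{Part (iv).} Fix a feasible $\phi\in\HK$. For all large $n$,
Proposition~\ref{prop:oracle} applies to its extension with $\eps=\frac12n^{-1/4}$ and
$\delta=n^{-2}$. By Borel--Cantelli, \eqref{eq:as} holds almost surely with
$\Rk_0(\phi)$ in place of $P^\star$. Let $\phi$ run through a minimizing sequence.

\emph{Part (v).} Regard the distributions as living on $\R^d$, and take $s=d$ and
$\rho=1$. For $k\ge2$, let $f_k$ be the function $\widehat g$ (or $0$ if there is none)
computed by the dual mode, with accuracy $\frac12k^{-1/4}$, from the first $k$
odd-indexed samples of each dataset. Its random choices are the same for all $n$.

Fix $\eta\in(0,1)$ and a feasible $\phi$ with $\Rk_0(\phi)\le P^\star+\eta$. Mix in
$\phi^{\mathrm{sl}}$ with weight $\eta$, so that all constraint risks are at most
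$-\eta\xi$. Replace both components by smooth compactly supported functions within
$\eta\xi$ in $L_1(\sum_i\D_i)$. The resulting mixture on $H^s$ is feasible and has
objective at most $P^\star+3\eta$. As in (iv), the sequence $(f_k)$ therefore satisfies
\eqref{eq:as} almost surely.

It remains to move into $\HK$. Let $\widehat\D_i$ be the empirical measure of the
even-indexed samples among the first $n$. For $2\le k\le\sqrt n$, let $\phi_{n,k}$
minimize
\[
O_{n,k}(\phi)=\sum_{i=0}^m\|\phi-f_k\|_{L_1(\widehat\D_i)}+n^{-1/2}\|\phi\|_{\HK}^2
\]
to within $1/n$. By the representer theorem this is a convex quadratic program of
polynomial size. Let $k_n$ be the largest $k$ with $O_{n,k}(\phi_{n,k})\le1/k$. Return
$\widehat\phi_n=\phi_{n,k_n}$, or $0$ if there is no such $k$.

Condition on $(f_k)$, which is independent of the even-indexed samples. For fixed $k$,
density gives $\psi\in\HK$ with $\sum_i\|\psi-f_k\|_{L_1(\D_i)}<1/(2k)$. By the strong
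law, $O_{n,k}(\psi)+1/n\le1/k$ eventually. Hence $k_n\to\infty$ almost surely. Moreover
$\|\widehat\phi_n\|_{\HK}\le n^{1/4}$. Since $K$ is bounded, contraction shows that the
class $\{\min(1,|\phi-f_k|):\|\phi\|_{\HK}\le n^{1/4}\}$ has Rademacher complexity
$O(n^{-1/4})$, uniformly in $k$. McDiarmid's inequality, a union bound over $i$ and
$k\le\sqrt n$, and Borel--Cantelli now give, almost surely,
\[
\int\min(1,|\widehat\phi_n-f_{k_n}|)\,d\D_i\le\frac1{k_n}+O(n^{-1/4})\longrightarrow0 .
\]
As $L,M\le1/2$, the left side bounds $|\Rk_i(\widehat\phi_n)-\Rk_i(f_{k_n})|$. This
proves \eqref{eq:as}.
\end{proof}

\section{Conclusion}

For regular kernels in fixed dimension, nonconvex constrained learning can be carried
out in polynomial time, with no residual and with a deterministic predictor in the
RKHS. In the cases covered by Proposition~\ref{prop:lower}, the sample size has the best
possible order in $\eps$. The reason is that a Sobolev ball can be enlarged to a class
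with tree structure at the cost of a constant factor in the entropy bound.

\paragraph{Limitations.}
\begin{enumerate}[itemsep=2pt]
\item \emph{The exponent is large.} It grows with $D_r=\binom{r-1+d}{d}$ and with
$1/(s-d/2)$. We make no claim of practicality in high dimension.
\item \emph{The output may have a large kernel norm.} In parts (i)--(iv) it is
represented by \eqref{eq:smooth}, not by a kernel expansion.
\item \emph{Part (v) has no rate.} Proposition~\ref{prop:hard}(b) indicates that no
polynomial threshold can be added in that generality.
\end{enumerate}

\appendix
\section{Optimality of the Sample Threshold}

\begin{proposition}\label{prop:lower}
Let $\beta\in(0,1)$, and suppose that either
\textup{(a)} $\X=[0,1]^d$ and $\HK$ is the restriction of $H^s$, with an equivalent norm
and $s>d/2$; or
\textup{(b)} $\X=\R^d$ and $K(x,x')=k(x-x')$, with $k$ continuous, $k(0)=1$ and $k\to0$
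at infinity.
There are fixed losses with $m=1$ and a constant $c>0$, depending on $K$ and $\beta$,
with the following property. For all small $\eps$ and all
$n\le c\,\eps^{-2-\rho(1-\beta)/\beta}$, every learner, proper or not, fails with
probability at least $1/7$ to return an $\eps$-solution on some instance satisfying
Assumptions~\ref{a:loss} and \ref{a:atom}--\ref{a:source} with $A=1$.
\end{proposition}

\begin{proof}
We use Assouad's method \cite{Tsy}. Let $h=l^d$ for an integer $l\ge1$. We first find
disjoint cubes $B_1,\dots,B_h$ and, for each $v\in\{\pm1\}^h$, a function $\phi_v$ with
\[
v_j\phi_v\ge1\text{ on }B_j,\qquad\|\phi_v\|_{\HK}^2\le C_3h^{1/\rho}.
\]
In case (a), fix $\psi\in C_c^\infty((0,1)^d)$ equal to $1$ on a subcube. Put
$\phi_v(x)=\sum_jv_j\psi(lx-z_j)$, where $z_j$ ranges over $\{0,\dots,l-1\}^d$. Then
$\|\phi_v\|_{H^s}\le\|\phi_v\|_2^{1-s/r}\|\phi_v\|_{H^r}^{s/r}\le Cl^s$. In case (b),
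choose points $x_j$ with $\sum_{j'\ne j}|k(x_j-x_{j'})|\le1/4$, and put
$\phi_v=2\sum_jv_jK(\cdot,x_j)$. Then $\|\phi_v\|_{\HK}^2\le5h$ and
$v_j\phi_v(x_j)\ge3/2$, so small cubes around the $x_j$ will do.

Let $\ell_0(u,y)=-y\,\mathrm{cl}(u)/2$ for $y=\pm1$, where $\mathrm{cl}$ clips to
$[-1,1]$, and let $\ell_1=-1/2$. Fix any nonatomic $\D_1$, and put $\gamma=8\eps\le1/2$.
Under $\D_0$, draw $j$ uniformly, draw $X$ uniformly from $B_j$, and let
$\E[Y\mid X]=\gamma v_j$. Then $P^\star=-\gamma/2$, attained by $\phi_v$. Testing with
$0$ and $\phi_v$ bounds the infimum in Assumption~\ref{a:source} by
\[
\min\{\gamma,C_3\lambda h^{1/\rho}\}\le\gamma^{1-\beta}(C_3h^{1/\rho})^\beta\lambda^\beta .
\]
Let $h$ be the largest $d$th power not exceeding
$(\gamma^{-(1-\beta)/\beta}/C_3)^\rho$. Then the assumption holds with $A=1$, and
$h\asymp\eps^{-\rho(1-\beta)/\beta}$.

Let $u_j$ be the mean of $\mathrm{cl}(\widehat\phi)$ on $B_j$. The excess risk is
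$\frac\gamma{2h}\sum_j(1-v_ju_j)\in[0,\gamma]$. Flipping $v_j$ changes the law of the
sample by at most $4n\gamma^2/h$ in Kullback--Leibler divergence. For
$n\le h/(8\gamma^2)$, Pinsker's inequality bounds the total variation by $1/2$. So
$\E\,v_ju_j\le1/2$ for uniform $v$, and the mean excess is at least $\gamma/4$. It
follows that, for some $v$, the excess exceeds $\gamma/8=\eps$ with probability at least
$1/7$.
\end{proof}

\section{On the Hypotheses Needed for Efficiency}

Here a learner is \emph{efficient} if it is a randomized Turing machine that, given
$Q\ge\Qp(\eps/14)$, runs in time polynomial in $Q$, $m$ and $1/\eps$, and with
probability at least $2/3$ returns an $\eps$-solution that can be evaluated in
polynomial time. The reductions below are of standard types; compare \cite{LMZ} for
many distributions and \cite{SSS} for kernels.

\begin{proposition}\label{prop:hard}
\textup{(a)} If atoms are allowed, there is no efficient learner for the Laplace kernel
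on $[0,1]$ unless $\mathsf{NP}=\mathsf{RP}$.
\textup{(b)} There is a continuous universal kernel on $[0,1]$ for which an efficient
learner, even for $m=1$ and under Assumptions~\ref{a:atom} and~\ref{a:slater}, would
distinguish parities with noise rate $1/4$ from random labels in polynomial time.
\end{proposition}

\begin{proof}
(a) Take a 3-CNF formula with $k$ variables and $m$ clauses. Encode a literal of variable
$j$ as $(j/k,y)$, where $y=\pm1$ is its sign, and let $\D_i$ be uniform on the literals
of clause $i$. Put $\ell_0=0$ and $\ell_i(u,y)=\frac16-\frac12\min\{1,(yu)_+\}$. The
piecewise linear interpolant of a satisfying $\pm1$ assignment is feasible and has
$H^1$ norm $O(k)$. Conversely, if all $\Rk_i(\phi)\le1/7$, then each clause has a literal
with $y\phi(j/k)\ge1/21$. The signs of $\phi$ then satisfy the formula.

(b) For $k\ge1$ and $z\in\{0,1\}^k$, take evenly spaced dyadic intervals $I_{k,z}$ in
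$(2^{-k},2^{1-k})$. Take continuous $\psi_{k,z}:[0,1]\to[0,1]$, equal to $1$ on
$I_{k,z}$, with disjoint supports inside $(2^{-k},2^{1-k})$. The map
\[
\Phi(x)=\Bigl(k^{-1}\sum_z\psi_{k,z}(x)\,z\Bigr)_{k\ge1}\in\bigoplus_{k\ge1}\R^k
\]
has norm at most $k^{-1/2}$ on $[2^{-k},2^{1-k}]$, so it is continuous on $[0,1]$. Let
$K$ be the sum of a Gaussian kernel and $\langle\Phi(x),\Phi(x')\rangle$. Put
$\ell_0(u,y)=-y\cos(\pi u)/(2\pi)$ and $\ell_1=-1/2$.

Map an example $(z,y)$ to $(X,y)$, with $X$ uniform on $I_{k,z}$. Suppose that $y$ is
$(-1)^{\langle a,z\rangle}$ flipped with probability $1/4$, where $a\in\{0,1\}^k$. The
function $\langle ka,\Phi(\cdot)\rangle$, with $ka$ placed in block $k$, equals
$\langle a,z\rangle$ on $I_{k,z}$. It has norm at most $k^{3/2}$ and attains
$P^\star=-1/(4\pi)$. With $\eps=1/(8\pi)$, an efficient learner finds a predictor of risk
at most $-1/(8\pi)$ in time polynomial in $k$. If the labels are uniformly random, every
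predictor has risk $0$. Fresh examples distinguish the two cases.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{CR} L.~F.~O. Chamon and A.~Ribeiro. Probably approximately correct constrained learning. \emph{NeurIPS}, 2020.
\bibitem{RPK} H.~Rahimi, S.~Pougkakiotis and D.~Kalogerias. Constrained learning with universally learnable concept classes. arXiv:2608.08414, 2026.
\bibitem{SN} C.~Scott and R.~Nowak. A Neyman--Pearson approach to statistical learning. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{CPCR} L.~F.~O. Chamon, S.~Paternain, M.~Calvo-Fullana and A.~Ribeiro. Constrained learning with non-convex losses. \emph{IEEE Trans. Inform. Theory} 69, 2023.
\bibitem{BHCR} I.~Boero, I.~Hounie, L.~F.~O. Chamon and A.~Ribeiro. Everywhere learning: artificial intelligence with pointwise constraints. arXiv:2606.01557, 2026.
\bibitem{CGGG} N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile and S.~Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}, 2017.
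\bibitem{Don} D.~L. Donoho. CART and best-ortho-basis: a connection. \emph{Ann. Statist.} 25, 1997.
\bibitem{CG} S.~Chatterjee and S.~Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. arXiv:1911.11562.
\bibitem{GH} S.~Guha and B.~Harb. Approximation algorithms for wavelet transform coding of data streams. arXiv:cs/0604097.
\bibitem{Alp} B.~K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.} 24, 1993.
\bibitem{BS} M.~S. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73, 1967.
\bibitem{ABDLW} A.~Agarwal, A.~Beygelzimer, M.~Dud\'ik, J.~Langford and H.~Wallach. A reductions approach to fair classification. \emph{ICML}, 2018.
\bibitem{CJS} A.~Cotter, H.~Jiang and K.~Sridharan. Two-player games for efficient non-convex constrained optimization. \emph{ALT}, 2019.
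\bibitem{DWW} A.~Dvoretzky, A.~Wald and J.~Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Ann. Math. Statist.} 22, 1951.
\bibitem{CGN} A.~Cotter, M.~Gupta and H.~Narasimhan. On making stochastic classifiers deterministic. \emph{NeurIPS}, 2019.
\bibitem{LMZ} K.~G. Larsen, O.~Montasser and N.~Zhivotovskiy. Derandomizing multi-distribution learning. arXiv:2409.17567, 2024.
\bibitem{NR} G.~Noarov and A.~Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
\bibitem{Wen} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{CL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 1989.
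\bibitem{KP} D.~Kalogerias and S.~Pougkakiotis. Strong duality in risk-constrained nonconvex functional programming. Preprint, 2022.
\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{SSS} S.~Shalev-Shwartz, O.~Shamir and K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.} 40, 2011.
\end{thebibliography}
\end{document}
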